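# On the Regularity and Resolution Conditions for Asymptotic Normality of Multiwavelet Deconvolution Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrated squared error of the linear multiwavelet deconvolution estimator at level $j\to\infty$. The density is square integrable, and the noise is ordinary smooth of order $\beta$, with a bound on the derivative of its characteristic function. The known central limit theorem requires $2^j=o(n)$ and Fourier decay of the multiscaling function of order $l>\beta+1$. Let $\beta>1$, or let $\beta>0$ and the observation density be continuous with summable local maxima. For compactly supported multiscaling functions in $H^\beta$, and for those with $l>\beta+1/2$, we give a necessary and sufficient condition for that theorem to hold along a sequence with $2^j=o(n)$. In the compactly supported case it holds along all such sequences exactly when the function has $\beta$ derivatives in $L^4$. Under this regularity and a nondegeneracy condition, we prove asymptotic normality with no upper restriction on $j$. This covers, for instance, Laplace noise with every compactly supported $C^2$ multiscaling function. Finally, for certain spline multiwavelets and gamma noise, we obtain stable limits even at levels where the estimator is consistent.

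## 1. Introduction and Preliminary

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\varepsilon$, where $X$ has an unknown density $f_X$ and the noise $\varepsilon$ is independent of $X$ and has a known law. Write $f_Y$ for the density of $Y$, and put $f^{FT}(\omega)=\int f(x)e^{-i\omega x}dx$ and $f_\varepsilon^{FT}(\omega)=Ee^{-i\omega\varepsilon}$. We write $A\lesssim B$ if $A\le cB$ with $c$ independent of $n$ and $j$, and $A\asymp B$ if also $B\lesssim A$.

Let $\Phi=[\phi_1,\dots,\phi_r]^T$ be a real multiscaling function. Thus the functions $2^{j/2}\phi_i(2^j\cdot-k)$ form an orthonormal basis of a space $V_j$, and $V_j\subseteq V_{j+1}$. Let $P_j$ be the orthogonal projection onto $V_j$. For the linear estimator $\widehat f_n\in V_j$ of Section 2, with $j=j_n\ge0$, put
$$J_n=\|\widehat f_n-f_X\|_2^2-E\|\widehat f_n-f_X\|_2^2 .$$

Without noise, limit theorems for $J_n$ were proved by Hall [3] for kernels, and by Zhang and Zheng [4], Lu [5] and Giné and Madych [6] for wavelets. Kernel deconvolution is treated in [7, 8]. Robins et al. [9] handle the off-diagonal part of related statistics for bounded wavelets and $n\ll2^j\ll n^2$.

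The closest results are those of Liu and Zeng [2], for $r=1$, and of Zhou [1], for general $r$. Theorem 2 of [1] asserts that $n2^{-j(2\beta+1/2)}J_n$ is asymptotically normal if $j\to\infty$ and
$$\beta>1,\quad f_X\in L^p\ (p>2),\quad |\Phi^{FT}(\omega)|\lesssim(1+|\omega|)^{-l}\ \ (l>\beta+1),\quad 2^j=o(n).$$
Here $\beta$ is the order of the noise, and bounds on two derivatives of $\Phi^{FT}$ and $f_\varepsilon^{FT}$ are also assumed. This paper concerns the last two displayed conditions.

Let $I_m=[2\pi m-\pi,2\pi m+\pi)$ and $s_m=\operatorname{ess\,sup}_{I_m}(1+|\omega|)^\beta|\Phi^{FT}(\omega)|$. Let $\mathcal W$ be the class of continuous $h$ with $\sum_k\max_{[k,k+1]}|h|<\infty$. We assume throughout:

**(H1)** $f_\varepsilon^{FT}\in C^1$ and, for some $\beta>0$,
$$|f_\varepsilon^{FT}(\omega)|\asymp(1+|\omega|)^{-\beta},\qquad|(f_\varepsilon^{FT})'(\omega)|\lesssim(1+|\omega|)^{-\beta-1}.$$

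**(H2)** $f_X\in L^2$, and either (a) $\sum_m s_m<\infty$, or (b) $\sum_m s_m^2<\infty$ and $f_Y\in\mathcal W$.

The hypotheses of [1] imply (H1) and (H2a). Case (b) admits much rougher multiwavelets, for two reasons.

First, $\mathcal W$ is closed under convolution with probability measures, so $f_Y\in\mathcal W$ if $f_X$ or $f_\varepsilon$ is in $\mathcal W$. *This is automatic when $\beta>1$.* Indeed, (H1) then gives $(1+ix)f_\varepsilon\in H^s$ for some $s>1/2$. By the local Sobolev embedding, the maxima of its modulus on the intervals $[k,k+1]$ are square summable, and Cauchy–Schwarz gives $f_\varepsilon\in\mathcal W$.

Second, for compactly supported $\Phi$, *the condition $\sum s_m^2<\infty$ is equivalent to $\Phi\in H^\beta$*. For the nontrivial implication, note that $x\Phi\in H^\beta$ as well, and use $\sup_{I_m}|F|^2\lesssim\int_{I_m}(|F|^2+|F'|^2)$. Membership in $H^\beta$ is exactly what makes the deconvolution kernel square integrable.

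The regularity of $\Phi$ enters through the periodic function
$$D(t)=\sum_{k\in\mathbb Z}|\Lambda^\beta\Phi(t-k)|^2,\qquad(\Lambda^\beta\Phi)^{FT}=(1+\omega^2)^{\beta/2}\Phi^{FT}.$$
For $j\to\infty$ and $2^j=o(n)$, Theorem 1 shows that the central limit theorem, with the scaling of [1] and an explicit variance, holds if and only if
$$\ell_n:=\int_0^1\min\Big\{2^{j/2}D(t),\ \frac{2^j}{n}D(t)^2\Big\}dt\longrightarrow0. \tag{1}$$
Consequently, for $\beta>1$, the condition $l>\beta+1$ can be replaced by $l>\beta+3/4$, and the constant $3/4$ cannot be lowered. Theorem 2 removes the restriction $2^j=o(n)$ when $D\in L^2$ and a nondegeneracy condition holds. Theorem 3 gives stable limits under a power-tail assumption. Only the linear estimator is considered.

## 2. Multiwavelet Deconvolution Density Estimators

Write $N=2^j$, and define $u_j\in L^2(\mathbb R;\mathbb R^r)$ by
$$u_j^{FT}=q_j\Phi^{FT},\qquad q_j(\omega)=\frac{N^{-\beta}}{f_\varepsilon^{FT}(-N\omega)}.$$
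In vector form, the estimator of [1] is
$$\widehat f_n(x)=\sum_k\widehat C_{jk}^{\,T}N^{1/2}\Phi(Nx-k),\qquad \widehat C_{jk}=\frac{N^{\beta+1/2}}n\sum_{p=1}^nu_j(NY_p-k).$$
It is defined almost surely, because $Y$ has a density. Plancherel's formula gives $E\widehat f_n=P_jf_X$. By (H1),
$$|q_j(\omega)|\asymp(N^{-1}+|\omega|)^\beta,\qquad|q_j'(\omega)|\lesssim(N^{-1}+|\omega|)^{\beta-1}. \tag{2}$$
In particular, the $q_j$ are equicontinuous on compact sets.

For $u\in L^2$, put $D_u(t)=\sum_k|u(t-k)|^2$. Let $\mathcal H=L^2(I_0,d\omega/2\pi;\mathbb C^r)$. The map
$$u\longmapsto U(t)=\sum_me^{2\pi imt}u^{FT}(\cdot+2\pi m),$$
a form of the Zak transform, is unitary from $L^2(\mathbb R;\mathbb C^r)$ onto $L^2([0,1];\mathcal H)$. Since $u(t-k)=\frac1{2\pi}\int_{I_0}e^{i\omega(t-k)}U(t)(\omega)d\omega$, we have $D_u(t)=\|U(t)\|^2$ almost everywhere.

Let $\|u\|_{(1)}$ and $\|u\|_{(2)}$ be the $\ell^1$ and $\ell^2$ norms of the sequence $(\operatorname{ess\,sup}_{I_m}|u^{FT}|)_m$. Then
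$$D_u\le\|u\|_{(1)}^2,\qquad\|u\|_2\le\|u\|_{(2)}\le\|u\|_{(1)}. \tag{3}$$
We write $\|\cdot\|_*$ for the first norm under (H2a) and for the second under (H2b). In both cases $\|u_j\|_*\lesssim1$.

Define
$$G_u(\omega)=\sum_mu^{FT}(\omega+2\pi m)\,u^{FT}(\omega+2\pi m)^*,\qquad\Gamma(u)=\frac1{2\pi}\int_{I_0}\operatorname{tr}G_u(\omega)^2d\omega,$$
and set
$$D_j=D_{u_j},\qquad\sigma_j^2=2\|f_Y\|_2^2\,\Gamma(u_j),\qquad\Theta_j=\int_0^1D_j^2-\Big(\int_0^1D_j\Big)^2 . \tag{4}$$
The functional $\Gamma$ is Lipschitz on $\|\cdot\|_{(2)}$-bounded sets, and $\Gamma(u)\ge\|u\|_2^4/r$. Hence $\sigma_j\asymp1$. The quantity $\Theta_j$ may be infinite.

For $h\in L^1$, put $h_N(t)=N^{-1}\sum_kh((t+k)/N)$. The fractional part of $NY$ has density $(f_Y)_N$. If $h\in\mathcal W$, these Riemann sums are uniformly bounded and converge uniformly to $\int h$. Approximating in $L^1$, we get
$$h_N\to\textstyle\int h\quad\text{in }L^1[0,1]\text{ for }h\in L^1,\text{ and uniformly for }h\in\mathcal W. \tag{5}$$

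The first lemma compares $D_j$ with $D$. Put $\tau(y)=\min(y,y^2)$ and $M(x)=\int_0^1\tau(D/x)$. Call $q$ *admissible* if $|\omega|^\beta\lesssim|q(\omega)|\lesssim(1+|\omega|)^\beta$ on $\mathbb R$ and $|q'(\omega)|\lesssim|\omega|^{\beta-1}$ for $|\omega|>\pi$. By (2), the $q_j$ are admissible with common constants.

**Lemma 1.**

*(i) Suppose $|a|\le A$ on $\mathbb R$ and $|a'(\omega)|\le A/|\omega|$ for $|\omega|>\pi$. Let $T_a$ be the operator on $L^2([0,1];\mathcal H)$ corresponding to $u^{FT}\mapsto au^{FT}$. Its norm is at most $\sup|a|$ on $L^2$, and is $\lesssim A$ on $L^4$.*

*(ii) If $q$ is admissible and $u^{FT}=q\Phi^{FT}$, then $\int_0^1\tau(D_u/x)\asymp M(x)$ for $x\ge1$. The constants depend on $q$ only through its admissibility constants.*

*(iii) If $D\in L^2[0,1]$, the functions $D_j^2$ are uniformly integrable.*

*Proof.* (i) The $L^2$ bound is Plancherel's formula. For $\omega\in I_0$,
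$$a(\omega+2\pi m)=a(2\pi m)+O\big(A/(1+|m|)\big).$$
By Cauchy–Schwarz in $m$, the remainder defines an operator from $L^2$ to $L^\infty$ of norm $\lesssim A$. The sequence $a(2\pi m)$ is bounded by $A$ and has variation $\lesssim A$ on each dyadic block. By the Marcinkiewicz multiplier theorem, such a sequence is a multiplier of $L^4[0,1]$ with norm $\lesssim A$. By the Marcinkiewicz–Zygmund theorem, a bounded operator on $L^4$ extends boundedly to Hilbert-valued functions. Both theorems are in [12, Chapter XV].

(ii) Split any $U$ as $U'+U''$, where $U'=U1_{\{\|U\|^2>x\}}$. Since $\tau(4y)\le16\tau(y)$, part (i) gives
$$\int\tau\Big(\frac{\|T_aU\|^2}x\Big)\lesssim\int\frac{\|T_aU'\|^2}{x}+\int\frac{\|T_aU''\|^4}{x^2}\lesssim\int\tau\Big(\frac{\|U\|^2}x\Big).$$
Taking $a=q(1+\omega^2)^{-\beta/2}$ proves the upper bound. Next take $a=1_{\{|\omega|>\pi\}}(1+\omega^2)^{\beta/2}/q$. The omitted term $m=0$ is constant in $t$, so
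$$M(x)\lesssim\int\tau(D_u/x)+x^{-2}.$$
Finally, $\tau$ dominates the convex function $y^2/(1+y)$, and $\int D_u=\|u\|_2^2\gtrsim1$. Jensen's inequality therefore gives $x^{-2}\lesssim\int\tau(D_u/x)$.

(iii) Approximate the transform of $\Lambda^\beta\Phi$ in $L^4$ by an $\mathcal H$-valued trigonometric polynomial, and apply $T_a$ with $a=q_j(1+\omega^2)^{-\beta/2}$. The image of the polynomial is bounded uniformly in $t$ and $j$. The image of the remainder is uniformly small in $L^4$ by (i). ∎

For real $u$, define
$$\xi_u(y)=\big(N^{1/2}u(Ny-k)\big)_k\in\ell^2(\mathbb Z;\mathbb R^r),$$
so that $\|\xi_u(y)\|^2=ND_u(Ny)$. Let $\mu_u$ and $\Sigma_u$ be the mean and the covariance operator of $\xi_u(Y)$.

**Lemma 2.**

*(i) $\|\mu_u\|\lesssim\|u\|_*$ and $\|\Sigma_u\|_{HS}\lesssim N^{1/2}\|u\|_*^2$.*

*(ii) Fix $K>0$ and let $v_j^{FT}=u_j^{FT}1_{[-K,K]}$. As $j\to\infty$,*
$$\|\Sigma_{v_j}\|_{op}=o(N^{1/2}),\qquad N^{-1}\|\Sigma_{v_j}\|_{HS}^2=\|f_Y\|_2^2\,\Gamma(v_j)+o(1).$$

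*Proof.* (i) Plancherel's formula and periodization give
$$\int\langle\xi_u(y),c\rangle^2dy\le\|u\|_{(2)}^2\|c\|^2. \tag{6}$$
Hence $\|\mu_u\|\le\|u\|_{(2)}\|f_Y\|_2$. Put $S_{u,h}=\int\xi_u(y)\otimes\xi_u(y)\,h(y)dy$. Then $0\le\Sigma_u=S_{u,f_Y}-\mu_u\otimes\mu_u$, and (6) gives $\|S_{u,h}\|_{op}\le\|h\|_\infty\|u\|_{(2)}^2$. Under (H2b),
$$\|S_{u,f_Y}\|_{HS}^2\le\|S_{u,f_Y}\|_{op}\operatorname{tr}S_{u,f_Y}\le N\|f_Y\|_\infty\|(f_Y)_N\|_\infty\|u\|_{(2)}^4 .$$
For any real $h\in L^1\cap L^2$, the inequality $2|h(x)h(y)|\le h(x)^2+h(y)^2$, together with (3) and (6), yields
$$\|S_{u,h}\|_{HS}^2=\iint\langle\xi_u(x),\xi_u(y)\rangle^2h(x)h(y)\,dx\,dy\le N\|h\|_2^2\|u\|_{(1)}^4. \tag{7}$$
This settles case (H2a).

(ii) For fixed $K$ we have $\|v_j\|_{(1)}\lesssim1$. Splitting $f_Y$ at height $B$ gives
$$\|\Sigma_{v_j}\|_{op}\lesssim B+N^{1/2}\|(f_Y-B)_+\|_2,$$
which proves the first assertion.

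For the second, by (7) and the bound on the mean, it suffices to prove the corresponding formula for $S_{v_j,h}$ with $h\in C_c(\mathbb R)$. Let $\mathcal K_j(t,s)=\sum_kv_j(t-k)^Tv_j(s-k)$, so that $\mathcal K_j(t+1,s+1)=\mathcal K_j(t,s)$. Then
$$N^{-1}\|S_{v_j,h}\|_{HS}^2=\int h(x)\int\mathcal K_j(Nx,Nx+s)^2\,h(x+s/N)\,ds\,dx. \tag{8}$$

By (2) and the Arzelà–Ascoli theorem, $\{v_j\}$ is precompact in $\|\cdot\|_{(1)}$. For band-limited $v$, the map $t\mapsto(v(t-k))_k$ is continuous into $\ell^2$. By (3) and (6), the functions $\mathcal K_j(t,\cdot)$, for $t\in[0,1]$ and $j\ge0$, therefore form a precompact subset of $L^2(\mathbb R)$. In particular their $L^2$ tails are uniformly small. As $h$ is uniformly continuous, (8) equals
$$\int h(x)^2\kappa_j(Nx)\,dx+o(1),\qquad\kappa_j(t)=\int\mathcal K_j(t,s)^2ds .$$
The $\kappa_j$ are periodic and uniformly bounded, so by (5) this is $\|h\|_2^2\int_0^1\kappa_j+o(1)$.

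If $U$ is the transform of $v_j$, Plancherel's formula gives $\kappa_j(t)=\frac1{2\pi}\int_{I_0}U(t)^*G_{v_j}U(t)\,d\omega$. Also $\int_0^1U(t)U(t)^*dt=G_{v_j}$. Thus $\int_0^1\kappa_j=\Gamma(v_j)$. ∎

The next lemma adds asymptotic independence to a central limit theorem of Hall's type [3]. No moment condition is placed on the linear statistic. The proof follows the Stein–Tikhomirov method of differentiating the characteristic function [10].

**Lemma 3.** *For each $n$, let $\eta_p=\eta^{(n)}(Y_p)$ be centered vectors in a real separable Hilbert space, with $\|\eta_p\|\le R$ and covariance $\Sigma$. Put*
$$\lambda=\|\Sigma\|_{op},\qquad Q=\sum_{p\ne p'}\langle\eta_p,\eta_{p'}\rangle,\qquad \nu=EQ^2=2n(n-1)\|\Sigma\|_{HS}^2.$$
*Suppose $R\to0$, $n\lambda\to0$ and $\nu=O(1)$. Let $L=\sum_pb_n(Y_p)$, with $b_n$ real and $\liminf|Ee^{iL}|>0$. Then, locally uniformly in $t$,*
$$Ee^{i(tQ+L)}=e^{-\nu t^2/2}Ee^{iL}+o(1).$$

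*Proof.* After adding a constant to $b_n$, we may assume $c=Ee^{ib_n(Y)}\ge0$. Since $c^n$ is bounded away from zero for large $n$,
$$E|e^{ib_n(Y)}-1|^2=2(1-c)=O(1/n).$$
Put $H=\langle\eta_1,\eta_2\rangle$, $S=\sum_{p\ge3}\eta_p$, and $w_p=\exp\{ib_n(Y_p)+2it\langle\eta_p,S\rangle\}$ for $p=1,2$. Then $EH^2=\|\Sigma\|_{HS}^2=O(n^{-2})$ and $E|w_p-1|^2=O(1/n)$. Moreover,
$$e^{i(tQ+L)}=Zw_1w_2e^{2itH},$$
where $|Z|=1$ and $Z$ depends only on $Y_3,\dots,Y_n$. For $\chi(t)=Ee^{i(tQ+L)}$, this gives $\chi(t)=EZ+o(1)$ and, by symmetry,
$$\chi'(t)=in(n-1)E\big[Zw_1w_2He^{2itH}\big].$$

We make three estimates. Given $Y_3,\dots,Y_n$, the pairs $(\eta_1,w_1)$ and $(\eta_2,w_2)$ are independent and identically distributed. Hence
$$|E[Zw_1w_2H]|\le E\big\|E[\eta_1(w_1-1)\mid Y_3,\dots,Y_n]\big\|^2\le\lambda E|w_1-1|^2=o(n^{-2}).$$
By Taylor's formula,
$$E|H(e^{2itH}-1)-2itH^2|\le2t^2R^2EH^2=o(n^{-2}).$$
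Finally, $E\langle\Sigma\eta_1,\eta_1\rangle^2\le\lambda R^2EH^2$, so
$$E\big[H^2|w_1w_2-1|\big]\le2E\big[\langle\Sigma\eta_1,\eta_1\rangle|w_1-1|\big]\lesssim R(n\lambda)^{1/2}n^{-2}=o(n^{-2}).$$

Since $H$ and $Z$ are independent, it follows that
$$\chi'(t)=-\nu t\,EZ+o(1)=-\nu t\chi(t)+o(1),$$
locally uniformly in $t$. Multiply by $e^{\nu t^2/2}$ and integrate. ∎

Now let $\eta_{u,p}=\xi_u(Y_p)-\mu_u$ and $x_n=n/\sqrt N$. Define
$$Q_n(u)=\frac1{n\sqrt N}\sum_{p\ne p'}\langle\eta_{u,p},\eta_{u,p'}\rangle,\qquad L_n=\frac1{x_n}\sum_p\big(D_j(NY_p)-ED_j(NY)\big),$$
and write $Q_n=Q_n(u_j)$.

**Lemma 4.** *Let $j\to\infty$. Then*
$$nN^{-2\beta-1/2}J_n=Q_n+L_n+r_n,\qquad Er_n^2\to0,\qquad EQ_n^2=\sigma_j^2+o(1). \tag{9}$$
*If also $N=o(n^2)$, then for every $L$ as in Lemma 3,*
$$Ee^{i(tQ_n+L)}=e^{-\sigma_j^2t^2/2}Ee^{iL}+o(1). \tag{10}$$

*Proof.* As in [1, 4], the bias $P_jf_X-f_X$ is orthogonal to $V_j$. Thus $J_n$ is the centered version of $N^{2\beta}n^{-2}\|\sum_p\eta_{u_j,p}\|^2$. Expanding the square gives the identity in (9), with
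$$r_n=-\frac{2}{n\sqrt N}\sum_p\langle\eta_{u_j,p},\mu_{u_j}\rangle.$$
By Lemma 2(i), $Er_n^2\lesssim1/(n\sqrt N)$.

We have $E\langle\eta_{u,1},\eta_{v,2}\rangle^2\le\|\Sigma_u\|_{HS}\|\Sigma_v\|_{HS}$. Bilinearity and Lemma 2(i) therefore give
$$E\big(Q_n(u)-Q_n(v)\big)^2\lesssim\|u-v\|_*^2\,(\|u\|_*+\|v\|_*)^2 .$$
For the truncations of Lemma 2(ii), $\sup_j\|u_j-v_j\|_*\to0$ as $K\to\infty$. By the continuity of $\Gamma$, it suffices to prove the remaining assertions with $v_j$ in place of $u_j$ and $K$ fixed.

The variance formula is then Lemma 2(ii). For (10), apply Lemma 3 to $\eta_p=(n\sqrt N)^{-1/2}\eta_{v_j,p}$. Here $R^2\lesssim\sqrt N/n\to0$ by (3), and $n\lambda\to0$ by Lemma 2(ii). ∎

The last lemma will show that $L_n$ does not degenerate. It is in the spirit of the theorem of Feng and Käenmäki [11] that compact algebraic surfaces contain no nontrivial self-affine sets. The linear maps here may be singular, and we give a direct proof.

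**Lemma 5.** *Let $u:\mathbb R\to\mathbb R^r$ be continuous, compactly supported and not identically zero. Suppose $u(x)=\sum_kC_ku(2x-k)$ with finitely many matrices $C_k$. Then $D_u$ is not constant.*

*Proof.* Put $V(x)=(u(x+k))_k$ for $x\in[0,1]$. The refinement equation provides linear maps $A_0,A_1$ with $V((x+e)/2)=A_eV(x)$ for $e=0,1$. They preserve the finite-dimensional space $F=\operatorname{span}\{V(x)-V(y)\}$. Suppose that $|V|$ is constant.

Let $A$ be a nonempty product of $A_0$'s and $A_1$'s. Then $AV(x)=V(\pi x)$, where $\pi$ is an affine contraction of $[0,1]$ onto a dyadic interval, with fixed point $x_0$. For $z=V(x)-V(x_0)$, we have $A^kz=V(\pi^kx)-V(x_0)\to0$. Such $z$ span $F$, so all eigenvalues of $A|_F$ have modulus less than one. Constancy of $|V|$ gives
$$|A^kz|^2=-2\langle V(x_0),A^kz\rangle\qquad(k\ge0). \tag{11}$$

Suppose $A^kz$ is not eventually zero. For large $k$, write $A^kz=\sum_\mu\mu^kp_\mu(k)$, with distinct nonzero eigenvalues $\mu$ and nonzero vector polynomials $p_\mu$. Let $\rho<1$ be the least modulus that occurs. The equality $\mu\overline{\mu'}=\rho^2$ forces $\mu=\mu'$ and $|\mu|=\rho$. So the left side of (11) contains $\rho^{2k}$ with the nonzero polynomial coefficient $\sum_{|\mu|=\rho}|p_\mu(k)|^2$. The right side contains only bases of modulus at least $\rho>\rho^2$. This contradicts the linear independence of exponential monomials.

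Hence every product is nilpotent on $F$. By Levitzki's theorem, a semigroup of nilpotent matrices is simultaneously strictly triangularizable [13]. All sufficiently long products therefore vanish on $F$. It follows that $V$ is constant on every closed dyadic interval of some generation, and hence on $[0,1]$. The equality $V(0)=V(1)$ says that $u(k)=u(k+1)$ for all $k$. Compact support then gives $V\equiv0$, a contradiction. ∎

## 3. Asymptotic Normality

**Theorem 1.** *Assume (H1) and (H2), and let $j\to\infty$ with $2^j=o(n)$. Then*
$$\sigma_j^{-1}\,n2^{-j(2\beta+1/2)}J_n\xrightarrow{d}\mathcal N(0,1) \tag{12}$$
*if and only if condition (1) holds.*

*Proof.* We first show that (12) is equivalent to $L_n\to0$ in probability. By (10) with $L=0$, we have $Q_n/\sigma_j\xrightarrow{d}\mathcal N(0,1)$. So $L_n\to0$ implies (12).

Conversely, suppose (12) holds. By (9), $L_n$ is tight. There is thus $\delta>0$ such that $|Ee^{itL_n}|\ge1/2$ for $|t|\le\delta$ and all $n$. For such $t$, apply (10) with $L=tL_n$ and compare with (12):
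$$e^{-\sigma_j^2t^2/2}Ee^{itL_n}=e^{-\sigma_j^2t^2/2}+o(1).$$
Hence $Ee^{itL_n}\to1$ on $[-\delta,\delta]$, and so $L_n\to0$ in probability.

Under (H2a), $D$ and $D_j$ are uniformly bounded by (3). Both $\ell_n$ and $EL_n^2$ are then $O(N/n)$, so (1) and (12) both hold.

Under (H2b), put $Z_p=D_j(NY_p)/x_n\ge0$. By (5) and Lemma 1(ii), for large $n$,
$$nE\tau(Z_1)\asymp nM(x_n)=\ell_n .$$
Truncation at one gives
$$E|L_n|\le2nE[Z_11_{\{Z_1>1\}}]+\big(nE[Z_1^21_{\{Z_1\le1\}}]\big)^{1/2}\lesssim\ell_n+\ell_n^{1/2}.$$
Thus (1) is sufficient.

For necessity we use the degenerate convergence criterion [14]. It states that if an infinitesimal array with i.i.d. entries in each row satisfies $\sum_pZ_p-a_n\to0$ in probability, then
$$n\operatorname{Var}(Z_11_{\{|Z_1|\le1\}})\to0,\qquad a_n-nE[Z_11_{\{|Z_1|\le1\}}]\to0 .$$
Our array is infinitesimal, since $n(EZ_1)^2\lesssim N/n\to0$. The same estimate and the first relation give $nE[Z_1^21_{\{Z_1\le1\}}]\to0$. The second relation, with $a_n=nEZ_1$, gives $nE[Z_11_{\{Z_1>1\}}]\to0$. Therefore $\ell_n\to0$. ∎

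**Corollary 1.** *Assume (H1) and (H2).*

*(i) The convergence (12) holds for every sequence with $j\to\infty$ and $2^j=o(n)$ if and only if $D\in L^2[0,1]$. For compactly supported $\Phi$, this means $\Lambda^\beta\Phi\in L^4(\mathbb R)$. For general $\Phi$, it holds if $|\Phi^{FT}(\omega)|\lesssim(1+|\omega|)^{-l}$ with $l>\beta+3/4$.*

*(ii) Let $0<a<1$ and $\alpha=2/(2-a)$. Then (12) holds for every sequence with $j\to\infty$ and $2^j=o(n^a)$ if and only if*
$$\sup_{x>0}x^\alpha\,|\{t\in[0,1]:D(t)>x\}|<\infty .$$

*Proof.* Let $0<a\le1$ and $\alpha=2/(2-a)$. We claim that (1) holds for all the sequences in question exactly when $M(x)=O(x^{-\alpha})$ as $x\to\infty$. The bound is sufficient, because it gives
$$\ell_n=nM(x_n)\lesssim(N/n^a)^{\alpha/2}.$$

If the bound fails, choose $y_k\to\infty$ with $y_k^\alpha M(y_k)\to\infty$, and put $n_k=\lceil1/M(y_k)\rceil$. Then $n_k=o(y_k^\alpha)$. Also $n_k/y_k\to\infty$, since $xM(x)\to0$ by dominated convergence. We may assume that $n_k$ is strictly increasing. At $n=n_k$ take $2^j\asymp(n_k/y_k)^2$, and elsewhere take $2^j\asymp n^{a/2}$. Then $j\to\infty$ and $2^j=o(n^a)$, but $\ell_{n_k}\asymp1$. This proves the claim.

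For $\alpha=2$, we have $x^2M(x)\uparrow\int D^2$. For $1<\alpha<2$, the bound on $M$ implies the tail bound because $|\{D>x\}|\le M(x)$, and the converse follows by integrating the tail.

If $\Phi$ has compact support, then $\Lambda^\beta\Phi$ decays rapidly outside a compact set, since the kernel of $\Lambda^\beta$ is smooth and rapidly decreasing away from the origin. On $[0,1]$, therefore, $D$ is a finite sum of translates of $|\Lambda^\beta\Phi|^2$ plus a bounded function. This gives the $L^4$ formulation. Finally, the Hilbert-valued Hausdorff–Young inequality gives $\|D^{1/2}\|_4\lesssim(\sum s_m^{4/3})^{3/4}$, which is finite for $l>\beta+3/4$. ∎

We next remove the upper bound on the level. The mechanism is that $D_j$ can vary with $t$, whereas its analogue for a convolution kernel is constant.

**Theorem 2.** *Assume (H1), (H2), $D\in L^2[0,1]$ and $\liminf_j\Theta_j>0$. Then, for every sequence $j=j_n\to\infty$,*
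$$\frac{J_n}{\sqrt{\operatorname{Var}J_n}}\xrightarrow{d}\mathcal N(0,1),\qquad\operatorname{Var}J_n=(1+o(1))\Big(\sigma_j^2\frac{2^{j(4\beta+1)}}{n^2}+\Theta_j\frac{2^{j(4\beta+2)}}{n^3}\Big).$$
*If $2^j=O(n)$, the assumption on $\Theta_j$ is not needed.*

*Proof.* Under (H2a) the variables $D_j(NY)$ are uniformly bounded. Under (H2b) their squares are uniformly integrable, by Lemma 1(iii) and (5). In both cases $\Theta_j=O(1)$ and $\operatorname{Var}D_j(NY)=\Theta_j+o(1)$. Since $Q_n$ and $L_n$ are uncorrelated, (9) gives the variance formula.

It suffices to prove normality along subsequences on which $\sigma_j\to\sigma$, $\Theta_j\to\Theta$ and $N/n\to\rho\in[0,\infty]$. Lindeberg's theorem gives
$$(n/N)^{1/2}L_n\xrightarrow{d}\mathcal N(0,\Theta).$$
If $\rho<\infty$, then (10) with $L=tL_n$ gives $Q_n+L_n\xrightarrow{d}\mathcal N(0,\sigma^2+\rho\Theta)$. If $\rho=\infty$, then $\Theta>0$ and $(n/N)^{1/2}(Q_n+r_n)\to0$ in $L^2$. The assertion follows in both cases. ∎

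To verify $\liminf\Theta_j>0$, we use one more condition on the noise.

**(H3)** $(i\omega)^\beta f_\varepsilon^{FT}(\omega)\to c\ne0$ as $\omega\to+\infty$, where powers take their principal values.

Laplace and gamma noise satisfy (H1) and (H3) with $c$ real. Under (H3), $q_j\to q_\infty$ locally uniformly, where
$$q_\infty(\omega)=(-i\omega)^\beta/c\quad(\omega\le0),\qquad q_\infty(-\omega)=\overline{q_\infty(\omega)}.$$
Define $u_\infty$ by $u_\infty^{FT}=q_\infty\Phi^{FT}$, and define $D_\infty,\sigma_\infty,\Theta_\infty$ by (4). Dominated convergence gives $\|u_j-u_\infty\|_{(2)}\to0$. Hence $\sigma_j\to\sigma_\infty$ and $D_j\to D_\infty$ in $L^1$. If $D\in L^2$, Lemma 1(iii) also gives $\Theta_j\to\Theta_\infty$.

**Corollary 2.** *Assume (H1)–(H3). The conclusions of Theorem 2 hold for every sequence $j\to\infty$, with $\sigma_j$ and $\Theta_j$ replaced by $\sigma_\infty$ and $\Theta_\infty>0$, in each of the following cases:*

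*(i) $\beta$ is an integer, $c$ is real, and $\Phi\in C^\beta$ has compact support;*

*(ii) $r=1$ and $\Phi$ is a Meyer scaling function, with $\Phi^{FT}$ continuous, nonnegative, even and supported in $[-4\pi/3,4\pi/3]$.*

*Proof.* In case (i), $u_\infty=(-1)^\beta\Phi^{(\beta)}/c$. So $D_\infty$ is bounded, and $D\in L^2$ by Lemma 1(ii). Orthonormality and compact support give $\Phi$ a finite refinement equation. Differentiating it shows that Lemma 5 applies to $u_\infty$, so $\Theta_\infty>0$.

In case (ii), $D$ is bounded by (3). The first Fourier coefficient of $D_\infty$ is
$$\frac1{2\pi}\int q_\infty(\omega+2\pi)\overline{q_\infty(\omega)}\,\Phi^{FT}(\omega+2\pi)\Phi^{FT}(\omega)\,d\omega .$$
The integrand is supported in $[-4\pi/3,-2\pi/3]$ and has constant argument there. It is nonzero near $-\pi$, because orthonormality gives $\Phi^{FT}(\pm\pi)^2=1/2$. Thus $D_\infty$ is not constant. ∎

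Beyond the range $2^j=O(n)$, we make no claim when $\liminf\Theta_j=0$. Our last theorem treats multiwavelets for which $D\notin L^2$.

**Theorem 3.** *Assume (H1), (H2b) and (H3). Suppose that, for some $1<\alpha<2$ and $C>0$,*
$$x^\alpha|\{t\in[0,1]:D_\infty(t)>x\}|\to C\qquad(x\to\infty). \tag{13}$$
*Let $S_\alpha$ be a centered stable variable with Lévy measure $C\alpha y^{-\alpha-1}dy$ on $(0,\infty)$, and let $Z$ be an independent standard normal variable. Let $j\to\infty$ and $2^{j/2}n^{1/\alpha-1}\to\rho\in[0,\infty]$. Then*
$$n2^{-j(2\beta+1/2)}J_n\xrightarrow{d}\sigma_\infty Z+\rho S_\alpha\quad\text{if }\rho<\infty,$$
$$n^{2-1/\alpha}2^{-j(2\beta+1)}J_n\xrightarrow{d}S_\alpha\quad\text{if }\rho=\infty.$$

*Proof.* Let $U_j$ and $U_\infty$ be the transforms of $u_j$ and $u_\infty$. The term $m=0$ of $U_j-U_\infty$ tends to zero uniformly in $t$. The remaining terms equal $T_{a_j}U_\infty$, where
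$$a_j=(q_j/q_\infty-1)1_{\{|\omega|>\pi\}}.$$
By (H3), $\sup|a_j|\to0$. By Lemma 1(i), the norm of $T_{a_j}$ tends to zero on $L^2$ and stays bounded on $L^4$. Since $2<2\alpha<4$, real interpolation [15] shows that its norm on weak $L^{2\alpha}$ tends to zero. By (13), $U_\infty$ belongs to that space, so $U_j\to U_\infty$ there.

Put $W_p=n^{-1/\alpha}D_j(NY_p)$. This convergence, together with (5) and (13), gives
$$nP(W_1>y)\to Cy^{-\alpha},\qquad nP(W_1>y)\lesssim y^{-\alpha}\qquad(y>0).$$
By dominated convergence,
$$nE(e^{itW_1}-1-itW_1)\longrightarrow\int_0^\infty it(e^{ity}-1)Cy^{-\alpha}dy=\log Ee^{itS_\alpha}.$$
Also $n(EW_1)^2\lesssim n^{1-2/\alpha}\to0$. Hence $\sum_p(W_p-EW_p)\xrightarrow{d}S_\alpha$.

Now $L_n=N^{1/2}n^{1/\alpha-1}\sum_p(W_p-EW_p)$. If $\rho<\infty$, then $N=o(n)$. Since a stable characteristic function has no zeros, (10) applies with $L=tL_n$ and gives the first limit. If $\rho=\infty$, the second limit follows from (9), because $Q_n+r_n$ is bounded in $L^2$. ∎

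## 4. Example

Let $\Phi$ be compactly supported and piecewise polynomial, with finitely many knots $z_\nu$. Let $d\ge0$ be the lowest order of a derivative that jumps, and let $\Delta_\nu\in\mathbb R^r$ be the jump of $\Phi^{(d)}$ at $z_\nu$. The Haar function has $d=0$. The continuous piecewise linear orthonormal multiscaling functions of Donovan, Geronimo and Hardin [16] have $d=1$. Integration by parts gives
$$\Phi^{FT}(\omega)=(i\omega)^{-d-1}\sum_\nu\Delta_\nu e^{-i\omega z_\nu}+O(|\omega|^{-d-2})\qquad(|\omega|\to\infty),$$
so $l=d+1$.

Let $\beta=d+\gamma$ with $0<\gamma<1/2$, and let $f_X\in L^2$. If $d=0$, assume also $f_Y\in\mathcal W$. Then (H2b) holds for every noise satisfying (H1).

Consider first gamma noise, $f_\varepsilon^{FT}(\omega)=(1+i\omega)^{-\beta}$, for which $q_\infty(\omega)=(-i\omega)^\beta$. With $c_\gamma^{-1}=\int_0^\infty x^{-\gamma}e^{-x}dx$, the function
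$$h(x)=c_\gamma|x|^{-\gamma}e^{x}1_{\{x<0\}}$$
has Fourier transform $(1-i\omega)^{\gamma-1}$. Therefore
$$u_\infty(x)=(-1)^{d+1}\sum_\nu\Delta_\nu h(x-z_\nu)+v(x),\qquad|v^{FT}(\omega)|\lesssim(1+|\omega|)^{\gamma-2}.$$
By (3), $D_v$ is bounded. Thus, immediately to the left of each residue class $z$ of knots modulo one,
$$D_\infty(t)^{1/2}=b_z(z-t)^{-\gamma}+O(1),\qquad b_z^2=c_\gamma^2\sum_{z_\nu\equiv z}|\Delta_\nu|^2,$$
and $D_\infty$ is bounded outside these one-sided neighbourhoods. So the limit (13) holds with $\alpha=1/(2\gamma)$ and $C=\sum_zb_z^{1/\gamma}$.

By Lemma 1(ii), $M(x)$ has order $x^{-2}$, $x^{-2}\log x$ or $x^{-\alpha}$, according as $\gamma<1/4$, $\gamma=1/4$ or $\gamma>1/4$. The function $M$ depends on the noise only through $\beta$. Theorem 1 therefore gives the following table for *every* noise of order $\beta$ satisfying (H1), among sequences with $j\to\infty$ and $2^j=o(n)$.

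| $l-\beta=1-\gamma$ | Sequences for which (12) holds |
|---|---|
| between $3/4$ and $1$ | all |
| equal to $3/4$ | exactly those with $2^j=o(n/\log n)$ |
| between $1/2$ and $3/4$ | exactly those with $2^j=o(n^{2-4\gamma})$ |

The case $d=1$, $\beta=5/4$ shows that $l>\beta+3/4$ in Corollary 1 cannot be weakened to $l\ge\beta+3/4$, even for $\beta>1$.

Finally, take $d=1$, gamma noise with $\beta=1.45$, and $2^j\asymp n^{1/4}$. The bias tends to zero, and the integrated variance is $O(2^{j(2\beta+1)}/n)=O(n^{-1/40})$, so the estimator is consistent in $L^2$. Here $\alpha=10/9$ and $2^{j/2}n^{1/\alpha-1}\asymp n^{1/40}\to\infty$. By Theorem 3, for every $f_X\in L^2$, the centered and rescaled integrated squared error converges to a stable law of index $10/9$.
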